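# Resolution Limit of Convex Discrepancy Maximization with Online Learnable Critics: Lower Bound and Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum uncertainty principle of Luo and Ren learns a representation by maximizing the sum of the discrepancies between all pairs of classes. It rests on the claim that a maximizer has the least Bayes error. We study how far the choice of discrepancy can support this claim. Suppose that the discrepancy is jointly convex and is Lipschitz in the integral probability metric (IPM) of a bounded, online learnable critic class. We construct balanced problems with vanishing Bayes error on which every maximizer, over all representations, has vanishing accuracy at any fixed margin. For powers of an IPM, this failure occurs uniformly over all restrictions of the critic class if and only if the class is online learnable. For binary critics that separate points and have dual Littlestone dimension $\ell$, the ordinary Bayes accuracy collapses, and the worst-case number of classes needed lies between $2^{\ell/3}$ and $2^{O(\ell\log\ell)}$. Finally, we construct an IPM that can be estimated at the distribution-free rate $n^{-1/2}$ and whose maximizers are all Bayes optimal, with constant margin, on every balanced problem. Thus the online assumption cannot be replaced by a statistical one.

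## 1 Introduction

Transfer across domains requires a representation $Z=G(X)$ that aligns the domains and still distinguishes the classes. Generalized label shift formalizes alignment through the class-conditional distributions [2], [3]. To distinguish the classes, the Minimum Uncertainty Learning (MUL) model of Luo and Ren [1] maximizes the *decision uncertainty* criterion
$$
\mathcal J_{\rm DU}(G)=\sum_{i\ne j}D\big(P_{Z|y_i},P_{Z|y_j}\big).
$$
Theorem 2 of [1] asserts that a maximizer minimizes the Bayes error of $Z$. It leaves the statistical distance $D$ unspecified, and three choices are common.

**(I)** Total variation is tied directly to testing error. However, its plug-in estimate does not converge for continuous distributions.

**(II)** Kernel discrepancies [4] can be estimated at dimension-free rates. The MUL algorithm uses the squared maximum mean discrepancy (MMD) between class conditionals.

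**(III)** Adversarial discrepancies take a supremum over a class of critics. Examples are the $\mathcal H\Delta\mathcal H$-divergence [5] and the objective of a domain discriminator [6].

Two questions arise. First, a counterexample for one discrepancy leaves open that a better kernel, exponent or network would repair the principle. Is there an obstruction common to all of them? Second, if there is one, is it the price of statistical estimability?

We show that a common obstruction exists and that it comes from *online* learnability of the critics. Our contributions are as follows.

- We give one family of nearly noiseless problems that defeats every convex discrepancy controlled by an online learnable critic class. Every maximizer concentrates near a bounded number of points, however many classes there are (Theorem 2).
- For powers of an IPM, we prove that this failure, required uniformly over restrictions of the class, characterizes online learnability (Theorem 3).
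- For binary critics, we determine the worst-case number of classes at which failure begins, up to a logarithmic factor in the exponent (Corollary 2).
- We construct a root-$n$ estimable IPM for which the principle holds, with margin, on all balanced problems (Theorem 4). We also show that neither the margin nor convexity can be dropped from the lower bound (Proposition 2).

All results concern population objectives in the worst case, and the examples have many classes. Proofs are in the appendix.

## 2 Related Works

### 2.1 Discrepancy and Discriminability

**Divergences and Bayes error.** Nguyen et al. [7] and Duchi et al. [8] characterize when two losses, or their associated divergences, rank quantizers in the same way. Pinelis [9] gives exact bounds on the Bayes error in terms of summed pairwise total variation. These results concern divergences with unrestricted critics.

**Failure of maximization.** The closest result that we know is due to Liu and Ruan [10]. They show that maximizing a kernel dependence measure over feature subsets or feature weights can omit a relevant feature. Linear dimension reduction by summed pairwise criteria is also known to merge nearby classes [11], [12]. These results treat particular criteria over restricted maps. We allow all maps, treat a general class of criteria, and obtain accuracy tending to zero. We borrow the term *resolution limit* from the analogous effect in modularity maximization [13].

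### 2.2 Sequential Complexity

**Online learning.** Rakhlin et al. [14], [15] characterize online learnability through shattered trees and sequential Rademacher complexity. The link between trees and thresholds goes back to Shelah and Hodges [16]. See [17] for its use in learning and [18] for real-valued classes. Lemma 1 below collects these known facts.

**Critics and martingales.** Bousquet et al. [19] use the dual Littlestone dimension of a critic class to study sequential generation of synthetic data. Bounding the increments of a martingale is a standard technique in the theory of uniformly convex spaces [20]. Our new step is to show that optimality for $\mathcal J_{\rm DU}$ forces a martingale with large increments unless the representation collapses.

## 3 Theoretical Insight

We first put the discrepancies in a common form. We then recall the relevant complexity measure and state the lower bound.

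### 3.1 A Unified View via Critics

A *problem* consists of $c\ge2$ class-conditional distributions $P_1,\dots,P_c$ on a space $\mathcal X$. The label $Y$ is uniform. We write $GP$ for the image of $P$ under $G$, $Pf$ for the mean of $f$, and $[n]=\{1,\dots,n\}$.

A *critic class* is a nonempty set $\mathcal F\subseteq[0,1]^{\mathcal Z}$. Its IPM is
$$
d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|\le \mathrm{TV}(P,Q).
$$
We call $D$ **$\mathcal F$-convex** if it is nonnegative and jointly convex, satisfies $D(P,P)=0$, and obeys
$$
|D(P,Q)-D(P',Q')|\le d_{\mathcal F}(P,P')+d_{\mathcal F}(Q,Q'). \tag{1}
$$
In particular, $D\le d_{\mathcal F}\le1$. Positive rescaling does not change maximizers, so the definition covers the following cases.

- **Powers of an IPM.** The discrepancy $d_{\mathcal F}^p/p$ is $\mathcal F$-convex for every $p\ge1$.
- **Kernels.** If $k_{\mathcal Z}(z,z)\le1$, take $\mathcal F=\{(1+g)/2:\|g\|_{\mathcal H_{\mathcal Z}}\le1\}$. Then $d_{\mathcal F}=\mathrm{MMD}/2$, and $p=2$ gives the criterion of [1].
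- **Adversarial objectives.** Any $D(P,Q)=\sup_\omega(Pf_\omega-Qg_\omega-b_\omega)$ with $f_\omega,g_\omega\in\mathcal F$ is $\mathcal F$-convex, provided that it is nonnegative and vanishes on the diagonal.

Put $J(G)=c^{-2}\mathcal J_{\rm DU}(G)$. An *$\eta$-maximizer* satisfies $J(G)\ge\sup J-\eta$, where the supremum is over all measurable maps $\mathcal X\to\mathcal Z$. For $\eta>0$, such maps always exist.

The discrepancy also measures the separation of points, through $\rho(z,z')=D(\delta_z,\delta_{z'})$. For $\gamma>0$, define the *accuracy at margin $\gamma$* by
$$
\mathrm{acc}_\gamma(G)=\sup_h\ \Pr\big[h(z)=Y\text{ for all }z\text{ with }\rho(G(X),z)<\gamma\big].
$$
The classifier $h$ is unrestricted. If $\rho\ge\gamma$ for all distinct points, then $\mathrm{acc}_\gamma(G)$ is the ordinary Bayes accuracy of $G(X)$.

### 3.2 Online Learnability of the Critics

A class is *online learnable* if it admits sublinear regret under the absolute loss. Examples include balls in the Hilbert space of a bounded kernel, and fixed-depth networks with bounded inputs, Lipschitz activations and $\ell_1$-bounded weights [14].

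Our bound uses the sequential Rademacher complexity of the dual class,
$$
R_H(\mathcal F)=\sup_{f_1,\dots,f_H}\ \mathbb E\,\sup_{z\in\mathcal Z}\frac1H\sum_{k=1}^H\sigma_kf_k(z).
$$
Here the $\sigma_k$ are independent uniform signs, and $f_k\in\mathcal F$ may depend on $\sigma_1,\dots,\sigma_{k-1}$. For the kernel class above, orthogonality of martingale increments gives $R_H\le1/(2\sqrt H)$.

We say that $\mathcal F$ *contains ladders* if some $\kappa>0$ has the following property. For all $n$ and $\theta>0$, there are $z_1,\dots,z_n\in\mathcal Z$, $f_1,\dots,f_n\in\mathcal F$ and $\alpha,\beta\in[0,1]$ with $|\alpha-\beta|\ge\kappa$ and
$$
|f_t(z_u)-\alpha|\le\theta\quad(u\le t),\qquad |f_t(z_u)-\beta|\le\theta\quad(u>t). \tag{2}
$$

**Lemma 1** (cf. [14], [16]–[18])**.** *The following are equivalent: $\mathcal F$ is online learnable; $R_H(\mathcal F)\to0$; $\mathcal F$ does not contain ladders.*

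### 3.3 The Resolution Limit

The hard problems are taxonomies with a little confusion at every level. Fix integers $H,s\ge1$ and $\varepsilon\in(0,1/2]$, and set
$$
m=1+\lceil 3H/\varepsilon^2\rceil,\qquad N=m^H,\qquad c=Ns.
$$
Both the labels and the covariates are elements of $[m]^H\times[s]$. A *$k$-block* is the set of all elements with given first $k$ coordinates. Let $A_k(i)$ be the $k$-block containing $i$, and let $\nu_A$ be uniform on $A$. The problem $\Pi(H,\varepsilon,s)$ is
$$
P_i=(1-\varepsilon)\delta_i+\frac\varepsilon H\sum_{k=1}^H\nu_{A_k(i)}. \tag{3}
$$
The identity classifier has error at most $\varepsilon$ on every class.

**Theorem 2 (Resolution Limit).** *Let $\mathcal F$ be any critic class and let $D$ be $\mathcal F$-convex. For every $(1/N)$-maximizer $G$ on $\Pi(H,\varepsilon,s)$, there is a set $\mathcal C\subseteq\mathcal Z$ of at most $N$ points such that*
$$
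\mathbb E\min_{z\in\mathcal C}\rho(G(X),z)\le 2R_H(\mathcal F)+3\varepsilon. \tag{4}
$$
*Consequently, for every $\gamma>0$,*
$$
\mathrm{acc}_\gamma(G)\le\frac1s+\frac{2R_H(\mathcal F)+3\varepsilon}{\gamma}. \tag{5}
$$

The problem does not depend on $D$, and $N$ does not depend on $s$. For online learnable critics, the Bayes error and the right side of (5) can therefore be made arbitrarily small together.

The failure does not require a shortage of space. With a Gaussian kernel on $\mathbb R^d$, one can place all $c$ covariates far apart and obtain accuracy at least $1-\varepsilon$ at a constant margin. Theorem 2 shows that the criterion prefers a collapsed representation.

To see why, contract each block at one level to a random point of its image. This sacrifices only the few pairs of classes that share a block. By convexity, it benefits the remaining pairs unless the block distributions are already almost as far apart as their individual points. A maximizer that keeps points apart must therefore keep block distributions apart at every level. An online learnable class cannot do so.

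The other terms of MUL do not prevent this effect.

**Corollary 1.** *Let $D$ be $\mathcal F$-convex. Let both domains have the conditionals (3), with a uniform target prior and a positive source prior. Consider the population objective*
$$
\mathcal J_{\rm E}(G,F)+\lambda_{\rm TU}\mathcal J_{\rm TU}(G)-\lambda_{\rm DU}\mathcal J_{\rm DU}(G).
$$
*Here $\mathcal J_{\rm E}$ is the expected cross-entropy with exact importance weights, and $\mathcal J_{\rm TU}$ is the average discrepancy between matching source and target conditionals. Suppose that the uniform predictor $F$ is allowed and that $\lambda_{\rm DU}\ge(1+\ln c)/(cs)$. Then (4) and (5) hold for every $(G,F)$ within $1$ of the infimum.*

Any fixed $\lambda_{\rm DU}>0$ meets this condition for large $s$.

## 4 Characterization via Thresholds

### 4.1 The Kolmogorov Distance

Let $K(P,Q)=\sup_t|P(-\infty,t]-Q(-\infty,t]|$. Its critics are thresholds, which have VC dimension one but are not online learnable. An atom can always be split into adjacent atoms without decreasing any Kolmogorov distance. This gives the following result.

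**Proposition 1.** *Let $D=K^p/p$ with $p\ge1$, and suppose that $p=1$ or that $\mathcal X$ is finite. Every $c$-class problem has a maximizer $G:\mathcal X\to\mathbb R$ that takes values in $[c^3]$ and preserves the Bayes error.*

### 4.2 The Dividing Line

A *restriction* of $\mathcal F$ is obtained by choosing nonempty subsets $\mathcal Z'\subseteq\mathcal Z$ and $\mathcal F'\subseteq\mathcal F$. Representations then take values in $\mathcal Z'$, and discrepancies and margins are computed from $\mathcal F'$.

**Theorem 3 (Characterization).** *For a critic class $\mathcal F$ and $p\ge1$, the following are equivalent.*

*(a) $\mathcal F$ is online learnable.*

*(b) For all $\gamma,\zeta>0$, there are $\eta>0$ and a finite problem with Bayes error at most $\zeta$ such that, for every restriction of $\mathcal F$, every $\eta$-maximizer for $D=d_{\mathcal F'}^p/p$ has $\mathrm{acc}_\gamma\le\zeta$.*

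Thus online learnability is the weakest assumption that yields the resolution limit uniformly over restrictions. Theorem 3 does not say that a class containing ladders avoids collapse before it is restricted.

## 5 Analysis of Rates and Assumptions

### 5.1 Number of Classes

If $\mathcal F$ is $\{0,1\}$-valued and separates points, then $D=d_{\mathcal F}$ gives $\rho=1$ for distinct points. In that case (5), with $\gamma=1$, bounds the ordinary Bayes accuracy. The *dual Littlestone dimension* of $\mathcal F$ is the Littlestone dimension of the class of evaluations $f\mapsto f(z)$.

Fix $\zeta\in(0,1/2)$. Let $c^*(\ell)$ be the least number of classes in a problem with the following two properties. Its Bayes error is at most $\zeta$. For every point-separating binary class of dual Littlestone dimension at most $\ell$, all maximizers for $d_{\mathcal F}$ have Bayes error at least $1-\zeta$.

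**Corollary 2.**

*(a) For $\ell\ge2$, we have $\ell/3<\log_2c^*(\ell)\le C_\zeta\,\ell\log\ell$, where $C_\zeta$ depends only on $\zeta$.*

*(b) Consider the discrepancies $d_{\mathcal F}$ with $R_H(\mathcal F)\le H^{-1/2}$ for all $H$. On one sequence of problems with $c\to\infty$ and Bayes error tending to zero, all their maximizers satisfy*
$$
\mathrm{acc}_\gamma=O\!\left(\frac1\gamma\sqrt{\frac{\log\log c}{\log c}}\right),\qquad 0<\gamma\le1.
$$
*Conversely, for each $c$, one such discrepancy has, on every $c$-class problem, a maximizer that attains the Bayes accuracy at margin $(6\ln c)^{-1/2}$.*

Exponentially many classes are therefore necessary at this level of generality. A particular discrepancy may fail much earlier.

### 5.2 Statistical Consistency

Luo and Ren seek a discrepancy that gives both Bayes optimality and consistent estimation [1, Theorems 2 and 6]. These goals are compatible, even with a margin. Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $P$.

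**Theorem 4 (Compatibility).** *There are a space $\mathcal Z$ and an IPM $d^\star$ with $[0,1]$-valued critics such that:*

*(a) $\mathbb E\,d^\star(\hat P_n,P)\le n^{-1/2}$ for every $P$ and $n$;*

*(b) on every problem with uniform labels, maximizers for $D=d^\star$ exist, and every maximizer has $\mathrm{acc}_{1/2}$ equal to the Bayes accuracy of $X$.*

Hence online learnability in the lower bound cannot be weakened to distribution-free estimability. The metric $d^\star$ is built to show this separation, and we do not claim that it can be optimized efficiently.

### 5.3 Margin and Convexity

**Proposition 2.**

*(a) Some online learnable class has the following property. On every problem with uniform labels, maximizers for $d_{\mathcal F}$ exist and all preserve the ordinary Bayes error.*

*(b) Let $\mathcal F$ be the online learnable class of singleton indicators on $\mathbb N$. The discrepancy $D=\min(d_{\mathcal F},1/2)$ meets every requirement of $\mathcal F$-convexity except convexity. For $\varepsilon\le1/4$, its maximizers on (3) are exactly the injective maps, and they have $\mathrm{acc}_{1/2}\ge1-\varepsilon$.*

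Part (a) shows why a margin is needed for real-valued critics: labels can survive at arbitrarily small scales. Part (b) shows that saturating the discrepancy removes the failure on our examples.

## 6 Conclusion

Maximizing a sum of convex pairwise discrepancies cannot guarantee accuracy at a fixed margin for arbitrarily many classes when the critics are online learnable. Changing the bounded kernel or the exponent $p\ge1$ does not repair this. For powers of IPMs, the failure over all restrictions characterizes online learnability, while statistical estimability alone does not force it.

Two questions remain. The first is the logarithmic gap in Corollary 2(a). The second is whether a uniformly estimable IPM can keep the class *distributions*, as well as their points, a constant distance apart at every maximizer when all classwise errors are small.

## Appendix: Proofs

### A. Proof of Lemma 1

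We follow the argument of [16]–[18]. A *$\gamma$-tree* is a complete binary tree whose leaves carry points of $\mathcal Z$ and whose internal nodes carry pairs $(f,b)\in\mathcal F\times\mathbb R$. At each node, we require $f\le b-\gamma/2$ on the leaves of its left branch and $f\ge b+\gamma/2$ on those of its right branch. The largest depth of such a tree is the sequential fat-shattering dimension of the dual class at scale $\gamma$.

We use the following theorem of [14]. For a uniformly bounded class, three properties are equivalent: online learnability, vanishing normalized sequential Rademacher complexity, and finite sequential fat-shattering dimension at every scale.

It suffices to show that $\mathcal F$ contains ladders exactly when, for some $\gamma>0$, there are arbitrarily deep $\gamma$-trees. Indeed, the ladder property is symmetric in points and functions: use $z_{t+1}$ as the $t$-th function and $f_u$ as the $u$-th point, and exchange $\alpha$ and $\beta$. The cited theorem can then be applied both to $\mathcal F$ and to its dual.

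A ladder of length $2^h$ with $\theta\le\kappa/4$ gives a $(\kappa/2)$-tree of depth $h$ by binary search.

For the converse, define a *subtree* of depth $0$ to be a leaf. A subtree of depth $h$ is a node together with one subtree of depth $h-1$ in each of its branches. A subtree of a $\gamma$-tree is a $\gamma$-tree.

Color the internal nodes, and let $h_\chi$ be the largest depth of a subtree of color $\chi$. Then $\sum_\chi h_\chi$ is at least the depth of the tree. This follows by induction, since the vector $(h_\chi)$ dominates the vectors of both branches. If those vectors differ, it strictly dominates one of them. If they agree, the color of the root gains one.

Partition $[0,1]$ into finitely many bins of length at most $\theta$, and start with a very deep $\gamma$-tree. At step $t$, do the following.

1. Take any leaf $z_t$ and color each node $(f,b)$ by the bin of $f(z_t)$.
2. Pass to a deepest monochromatic subtree, and call its root $(f_t,b_t)$.
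3. Keep its right branch if $f_t(z_t)\le b_t$, and its left branch otherwise.

A sufficiently large initial depth allows any prescribed number of steps. For $u\le t$, the value $f_t(z_u)$ lies in the bin of $f_u(z_u)$. For $u>t$, we have $|f_t(z_u)-f_t(z_t)|\ge\gamma/2$.

Now color each pair $t<u$ by the bins of $f_t(z_t)$ and $f_t(z_u)$. For any $n\ge2$, Ramsey's theorem gives a homogeneous set of $n+1$ indices. Drop the last index and renumber. Then (2) holds with $\alpha=f_1(z_1)$, $\beta=f_1(z_2)$ and $\kappa=\gamma/2$. ∎

### B. Proof of Theorem 2

Put $w=\varepsilon/H$ and $D_G(P,Q)=D(GP,GQ)$. The function $D_G$ is jointly convex, takes values in $[0,1]$, and is $1$-Lipschitz in total variation in each argument.

Two distinct $k$-blocks are *siblings* if they lie in the same $(k-1)$-block. For $k\in[H]$, average over ordered pairs $(A,B)$ of sibling $k$-blocks to define
$$
\Delta_k=\operatorname*{avg}_{A,B}\ \mathbb E_{x\sim\nu_A,\,x'\sim\nu_B}\,\rho(G(x),G(x')),
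\qquad
S_k=\operatorname*{avg}_{A,B}\ d_{\mathcal F}(G\nu_A,G\nu_B).
$$

**Step 1: Decomposition at one level.** Fix $k$, and let $A,B,C$ denote $k$-blocks. For $i\in A$, formula (3) gives the following facts.

- The mass $a_{AC}=P_i(C)$ does not depend on $i\in A$, and $a_{AA}\ge1-\varepsilon$.
- For $C\ne A$, the restriction of $P_i$ to $C$ is $a_{AC}\nu_C$.
- The conditional law $P_i(\cdot\mid A)$ dominates $w\nu_A$, and its average over $i\in A$ is $\nu_A$.

We may therefore write $P_i(\cdot\mid A)=w\nu_A+(1-w)\tau_i$, where the $\tau_i$ are probability measures on $A$ with average $\nu_A$. Define
$$
\bar P_A=\sum_Ca_{AC}\nu_C,\qquad P_i'=a_{AA}\tau_i+\sum_{C\ne A}a_{AC}\nu_C.
$$
Then
$$
P_i=w\bar P_A+(1-w)P_i'. \tag{6}
$$

**Step 2: Random contraction.** Draw $\xi_C\sim\nu_C$ independently for all $C$, and put $G^\xi(x)=G(\xi_{A_k(x)})$. For $i\in A$, we have $G^\xi P_i=GQ_A$, where
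$$
Q_A=\sum_Ca_{AC}\delta_{\xi_C}.
$$
For $A\ne B$, set
$$
U_{AB}=\mathbb E\,D_G(Q_A,Q_B),\qquad V_{AB}=D_G(\bar P_A,\bar P_B).
$$
Jensen's inequality gives $U_{AB}\ge V_{AB}$. Also,
$$
\mathbb E\,J(G^\xi)=m^{-2k}\sum_{A\ne B}U_{AB}. \tag{7}
$$

For fixed $A\ne B$, the same law of $\xi$ can be generated in another way. Choose $i\in A$ and $j\in B$ independently and uniformly. Then draw $\xi_A\sim\tau_i$, $\xi_B\sim\tau_j$, and all other $\xi_C\sim\nu_C$, independently. In this coupling,
$$
\mathbb E[Q_A\mid i,j]=P_i'+a_{AB}(\tau_j-\nu_B).
$$
This measure is within $a_{AB}$ of $P_i'$ in total variation. Likewise, $\mathbb E[Q_B\mid i,j]$ is within $a_{BA}$ of $P_j'$. Conditional Jensen's inequality yields
$$
\operatorname*{avg}_{i\in A,\,j\in B}D_G(P_i',P_j')\le U_{AB}+a_{AB}+a_{BA}.
$$
By (6) and convexity,
$$
\operatorname*{avg}_{i\in A,\,j\in B}D_G(P_i,P_j)\le U_{AB}-w(U_{AB}-V_{AB})+a_{AB}+a_{BA}. \tag{8}
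$$

**Step 3: Optimality.** Pairs of classes in the same $k$-block contribute at most $m^{-k}$ to $J(G)$. Moreover,
$$
m^{-2k}\sum_{A\ne B}(a_{AB}+a_{BA})\le2\varepsilon m^{-k}\le m^{-k}.
$$
Summing (8) and using (7), we obtain
$$
J(G)\le\mathbb E\,J(G^\xi)-w\,m^{-2k}\sum_{A\ne B}(U_{AB}-V_{AB})+2m^{-k}.
$$
Since $G$ is a $(1/N)$-maximizer, $\mathbb E\,J(G^\xi)\le J(G)+m^{-k}$. Hence
$$
\sum_{A\ne B}(U_{AB}-V_{AB})\le 3m^k/w.
$$
All terms are nonnegative, and there are $m^k(m-1)$ ordered sibling pairs. The average of $U_{AB}-V_{AB}$ over siblings is thus at most $3/(w(m-1))\le\varepsilon$.

Each $Q_A$ is within $\varepsilon$ of $\delta_{\xi_A}$ in total variation, so
$$
U_{AB}\ge\mathbb E\,\rho(G(\xi_A),G(\xi_B))-2\varepsilon.
$$
For siblings, $\bar P_A-\bar P_B=(1-(k-1)w)(\nu_A-\nu_B)$. Since $D\le d_{\mathcal F}$, this gives $V_{AB}\le d_{\mathcal F}(G\nu_A,G\nu_B)$. Therefore
$$
\Delta_k\le S_k+3\varepsilon\qquad(k\in[H]). \tag{9}
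$$

**Step 4: Sequential complexity.** Fix $\theta>0$. For every block of level $0,\dots,H-1$, independently choose a uniformly random unordered pair $\{A,B\}$ of its children. Attach to the block a critic $f$, depending only on this pair, such that
$$
|(G\nu_A)f-(G\nu_B)f|\ge d_{\mathcal F}(G\nu_A,G\nu_B)-\theta.
$$
Call the child with the larger mean positive and the other negative, breaking ties by a fixed rule.

Independent uniform signs now determine a path $\mathcal X=B_0\supset B_1\supset\dots\supset B_H$, in which $B_k$ is the chosen child of $B_{k-1}$ with sign $\sigma_k$. Let $f_k$ be the critic attached to $B_{k-1}$, and draw $x$ uniformly from $B_H$.

Given all the chosen pairs, $f_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Thus
$$
\mathbb E\sum_{k=1}^H\sigma_kf_k(G(x))\le H\,R_H(\mathcal F).
$$
Now condition only on $B_{k-1}$, its chosen pair and $\sigma_k$. Every later step selects a uniform child, so $x$ has law $\nu_{B_k}$. The pair chosen at $B_{k-1}$ is uniform among all sibling pairs of level $k$. Hence $\mathbb E[\sigma_kf_k(G(x))]\ge(S_k-\theta)/2$. Letting $\theta\to0$ gives
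$$
\frac1H\sum_{k=1}^HS_k\le2R_H(\mathcal F). \tag{10}
$$

**Step 5: Centers.** By (9) and (10), some $k$ has $\Delta_k\le2R_H(\mathcal F)+3\varepsilon$. For each $k$-block $A$, choose $z_A\in G(\mathcal X)$ minimizing $\mathbb E_{x\sim\nu_A}\rho(G(x),z_A)$. The marginal law of $X$ is uniform, and a minimum is at most an average. Therefore
$$
\mathbb E\,\rho\big(G(X),z_{A_k(X)}\big)\le\Delta_k.
$$
This proves (4) with $\mathcal C=\{z_A\}$, which has at most $m^k\le N$ points.

If $h$ is correct at margin $\gamma$, then either $Y\in h(\mathcal C)$ or $\min_{z\in\mathcal C}\rho(G(X),z)\ge\gamma$. The first event has probability at most $N/c=1/s$. Markov's inequality bounds the second, which proves (5). ∎

### C. Proof of Corollary 1

The domains have the same conditionals, so $\mathcal J_{\rm TU}=0$ for every $G$. Cross-entropy is nonnegative, and it equals $\ln c$ for the uniform predictor. A pair within $1$ of the infimum therefore satisfies
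$$
-\lambda_{\rm DU}c^2J(G)\le1+\ln c-\lambda_{\rm DU}c^2\sup J.
$$
Thus $\sup J-J(G)\le s/c=1/N$, and Theorem 2 applies. ∎

### D. Proof of Proposition 1

Let $p_i$ be the density of $P_i$ with respect to $\mu=\sum_iP_i$. We begin with an existence observation.

(∗) *For every nonempty family $\mathcal S$ of subsets of $[L]$, the quantity $\sum_{i\ne j}\max_{S\in\mathcal S}(GP_i-GP_j)(S)$ attains its supremum over maps $G:\mathcal X\to[L]$.*

Indeed, there are finitely many choices of sets $(S_{ij})$. For each choice, the objective is $\int\sum_{i\ne j}(p_i-p_j)\mathbf 1[G\in S_{ij}]\,d\mu$, which can be maximized pointwise.

Given any real-valued $G$, choose for each unordered pair of classes a threshold within $\theta$ of optimal. These thresholds cut the line into at most $\binom c2+1\le c^2$ intervals. Replacing $G(x)$ by the index of its interval decreases each Kolmogorov distance by at most $\theta$. Hence the supremum over real-valued maps equals the supremum over maps into $[c^2]$.

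The latter is attained by some $G_0$. This is immediate for finite $\mathcal X$. For $p=1$, it follows from (∗) applied to initial segments and their complements.

Let $h^*:\mathcal X\to[c]$ be a Bayes classifier, and put $G=c(G_0-1)+h^*$. Since $\{G\le ct\}=\{G_0\le t\}$ for integers $t$, no pairwise distance decreases. So $G$ is a maximizer with values in $[c^3]$, and $h^*$ is a function of $G$. ∎

### E. Proof of Theorem 3

**(a) implies (b).** By Lemma 1, choose $H$ with $2R_H(\mathcal F)\le\gamma\zeta/3$. Take
$$
\varepsilon=\min(1/2,\ \zeta,\ \gamma\zeta/9),\qquad s=\lceil3/\zeta\rceil,\qquad \eta=1/N.
$$
Restriction cannot increase $R_H$. Thus (5) proves (b) for the problem $\Pi(H,\varepsilon,s)$.

**(b) implies (a).** Suppose that (a) fails. By Lemma 1, $\mathcal F$ contains ladders with some gap $\kappa>0$. Set $\gamma=(\kappa/2)^p/p$ and $\zeta=1/3$. Consider any $\eta>0$ and any finite $c$-class problem with Bayes error at most $1/3$.

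Restrict $\mathcal F$ to a ladder of length $c^3$ with $\theta\le\min(\eta,\kappa)/4$. Its points are distinct, so we identify $z_u$ with $u$. By (2), all distributions on this ladder satisfy
$$
\big|\,d_{\mathcal F'}(P,Q)-|\alpha-\beta|\,K(P,Q)\,\big|\le2\theta.
$$
The function $t^p/p$ is $1$-Lipschitz on $[0,1]$. The map $G$ from Proposition 1 is therefore a $4\theta$-maximizer for $d_{\mathcal F'}^p/p$, and hence an $\eta$-maximizer.

Distinct ladder points have $\rho\ge(\kappa-2\theta)^p/p\ge\gamma$. So $\mathrm{acc}_\gamma(G)$ equals the Bayes accuracy, which is at least $2/3>\zeta$. Thus (b) fails. ∎

### F. Proof of Corollary 2

**(a)** A binary class of Littlestone dimension at most $\ell$ has normalized sequential Rademacher complexity at most $\sqrt{2\ell\ln(eH/\ell)/H}$ for $H\ge\ell$. This is the sequential Sauer lemma combined with the finite class bound [15].

Apply it to the dual class. Taking $H$ to be a sufficiently large multiple of $\ell$, depending only on $\zeta$, gives $2R_H\le\zeta/3$. With $\varepsilon=\zeta/9$, $s=\lceil3/\zeta\rceil$ and $\gamma=1$, inequality (5) bounds the Bayes accuracy of every maximizer by $\zeta$. Here $\log c=H\log m+\log s=O_\zeta(\ell\log\ell)$. Maximizers exist, because $J(G)$ depends only on the family of subsets that the critics induce on the finite set $\mathcal X$.

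For the lower bound, use thresholds on $[2^\ell]$. They separate points. Their dual Littlestone dimension is at most $\ell$, since a shattered tree has distinct leaves. If $c^3\le2^\ell$, Proposition 1 supplies a Bayes optimal maximizer on every $c$-class problem.

**(b)** For $H\ge4$, take $\varepsilon=H^{-1/2}$ and $s=H$. Then $c=H(3H^2+1)^H$, so $H=\Theta(\log c/\log\log c)$. Inequality (5) gives
$$
\mathrm{acc}_\gamma\le\frac1H+\frac5{\gamma\sqrt H}.
$$

For the converse, multiply the thresholds on $[c^3]$ by $\kappa=(6\ln c)^{-1/2}$. For each of the $c^3$ points, $\sum_k\sigma_kf_k(z)$ is a martingale sum with increments bounded by $\kappa$. The sub-Gaussian maximal inequality gives
$$
R_H\le\kappa\sqrt{2\ln(c^3)/H}=H^{-1/2}.
$$
Distinct points have $\rho=\kappa$, so Proposition 1 completes the proof. ∎

### G. Proof of Theorem 4

Let $\mathcal Z=\mathbb N\times\prod_{L\ge1}[L]$, with coordinates $z_0,z_1,z_2,\dots$. Define
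$$
\iota(z)=z_0+\sum_{L\ge1}3^{-(z_1+\dots+z_L)}.
$$
The series lies in $(0,1/2]$, and its ternary digits determine $z_1,z_2,\dots$. Thus $\iota$ is a measurable injection into $\mathbb R$. Writing $P^{(L)}$ for the law of $z_L$, set
$$
d^\star(P,Q)=\frac12K(\iota P,\iota Q)+\sum_{L\ge1}2^{-L-1}\,\mathrm{TV}\big(P^{(L)},Q^{(L)}\big).
$$
This is the IPM of the functions
$$
\frac12\mathbf 1[\iota(z)\in I]+\sum_{L\ge1}2^{-L-1}\mathbf 1[z_L\in S_L],
$$
where $I$ is a half-line $(-\infty,t]$ or its complement, and $S_L\subseteq[L]$. Distinct points are at distance at least $1/2$.

**(a)** For any law $Q$ on $\mathbb R$, Massart's inequality [21] states that $\Pr[K(\hat Q_n,Q)>t]\le2e^{-2nt^2}$. Integration gives $\mathbb E\,K(\hat Q_n,Q)\le\sqrt{\pi/(2n)}$. On $L$ points, Cauchy–Schwarz bounds the expected total variation error by $\frac12\sqrt{L/n}$. Since $\sum_L2^{-L}\sqrt L\le\sqrt2$,
$$
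\mathbb E\,d^\star(\hat P_n,P)\le\Big(\tfrac12\sqrt{\pi/2}+\tfrac{\sqrt2}4\Big)n^{-1/2}<n^{-1/2}.
$$

**(b)** The objective is a positively weighted sum of one Kolmogorov term and one total variation term for each $L$. Let $G_0$ be the integer-valued Kolmogorov maximizer from Appendix D. By (∗), choose $G_L:\mathcal X\to[L]$ maximizing the $L$-th term.

The map $(G_0,G_1,G_2,\dots)$ maximizes all terms simultaneously, because $\{z_0\le t\}=\{\iota\le t+1/2\}$ for integers $t$. So a maximizer exists, and every maximizer must maximize each term.

Take $L=c!$. Sorting $p_1(x),\dots,p_c(x)$, with a fixed rule for ties, gives a map into $[L]$ that preserves every pairwise total variation. No map can increase total variation. Hence coordinate $L$ of any maximizer preserves all these distances too. For each cell $E\subseteq\mathcal X$ of that coordinate and all $i,j$, it follows that
$$
\Big|\int_E(p_i-p_j)\,d\mu\Big|=\int_E|p_i-p_j|\,d\mu.
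$$
A class $i$ maximizing $P_i(E)$ thus satisfies $p_i\ge p_j$ almost everywhere on $E$, for every $j$. Predicting this class on $E$ is Bayes optimal for uniform labels. Distinct points of $\mathcal Z$ have $\rho\ge1/2$, so this accuracy is attained at margin $1/2$. ∎

### H. Proof of Proposition 2

**(a)** Delete the coordinate $z_0$ and the Kolmogorov term from $d^\star$. The argument in Appendix G still shows that maximizers exist and preserve the Bayes error.

The remaining critic class is totally bounded in the supremum norm, as is seen by truncating the series. The functions of a ladder are pairwise at least $\kappa-2\theta$ apart in this norm. So the class does not contain ladders, and it is online learnable by Lemma 1.

**(b)** Singletons have Littlestone dimension one, and truncation preserves (1). If $G$ is injective, then for $i\ne j$,
$$
d_{\mathcal F}(GP_i,GP_j)\ge P_i(\{i\})-P_j(\{i\})\ge1-2\varepsilon\ge1/2.
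$$
Every term of $\mathcal J_{\rm DU}$ then has its largest possible value. If instead $G(i)=G(j)$ for some $i\ne j$, then $\mathrm{TV}(GP_i,GP_j)\le\varepsilon<1/2$, so $G$ is not a maximizer.

Finally, distinct points have $\rho=1/2$. Every injective map therefore has $\mathrm{acc}_{1/2}\ge1-\varepsilon$. ∎
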